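# The Sharp Coverage–Optimality Tradeoff in Sampling-Based Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax update of sampling-based optimization is an estimated gradient step on a smoothed objective $g(x;t)$, where $t$ is the sampling variance. Yi, Pan, Shi and Qu (2026) study objectives on $\mathbb R^d$ that are strongly convex within distance $D$ of the minimizer and whose Gibbs law has $\tau$-sub-Gaussian tails. Their main landscape theorem gives strong convexity of $g$ on a ball of radius $O(\sqrt{\log d/d})\,D\sqrt{1+t/\tau^2}$.

Under weaker parameter conditions, we show that the worst-case radius is of order $(D+\sqrt t)(1+t/\tau^2)$ for every $t$, and we find its exact constant in two limits. We also bound the displacement of the minimizer by a closed formula that is asymptotically attained in high dimension, which corrects the earlier bound. Once $t$ passes a threshold that is asymptotically exactly $\tau^2$, the smoothed objective has only one critical point, and the exact update converges linearly from every starting point. Finally, annealing both variance and temperature removes the error floor of the sampled method.

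## 1 Introduction

Sampling-based optimization (SBO) perturbs the current iterate with Gaussian noise of variance $t$ and averages the perturbed points, giving more weight to those of low cost. Model predictive path integral control (MPPI) is a prominent example (Williams et al., 2018). With infinitely many samples, this update is gradient descent on a smoothed objective $g(x;t)$.

Yi et al. (2026) identified a tradeoff in $t$. More smoothing enlarges the ball around the minimizer $x^*$ on which $g$ is strongly convex (*coverage*), but it also moves the minimizer of $g$ away from $x^*$ (*optimality gap*). Their radius grows like $\sqrt t$, with a prefactor that vanishes in high dimension, and their convergence analysis starts inside this ball. This leaves two questions:

*How large are the convex region and the optimality gap in the worst case? How much smoothing makes the starting point irrelevant?*

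**Contribution.** We answer both questions under the two structural assumptions of Yi et al. The table holds the curvature fraction $C$ of Section 4.1 fixed, and $a,b$ denote the temperature divided by the smallest and largest local curvature.

| | Yi et al. (2026) | This paper |
|---|---|---|
| Convex radius | $O(\sqrt{\log d/d})\,D\sqrt{1+t/\tau^2}$; also $D/4$ for large $d$ | $\Theta\big((D+\sqrt t)(1+t/\tau^2)\big)$, with a matching upper bound |
| Leading term of the gap | dimension-free, but see Remark 4.6 | $\sqrt{dab}\,\big(\sqrt{1/b+1/t}-\sqrt{1/a+1/t}\big)$, with sharp constant |
| Starting point for fixed $t$ | inside the convex ball | arbitrary for the exact update, above a sharp threshold |
| Annealed, sampled method | error floor from bias and variance | geometric decay with no floor |

The main tool is a lemma that confines the posterior of the denoising problem to an explicit ball, for every $x\in\mathbb R^d$. The gap formula comes from a quadratic identity and one integration by parts.

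## 2 Related Work

**Convergence of softmax updates.** Yi et al. (2026) is the closest work, and we take the setting and the idea of dual annealing from it. Fiedler and Borghi (2026), building on Fornasier et al. (2026), prove semi-global convergence: on any given ball, the exact update contracts once the temperature is low enough for that ball. They assume an energy gap rather than a tail bound. Their sample count for the plain update scales as $\xi^{-d}$ in the accuracy $\xi$. Our Theorem 4.7 uses one temperature for all of $\mathbb R^d$.

Naldi et al. (2026) prove convergence to some critical point of $g$ at any fixed temperature. For differentiable dissipative objectives, they obtain convexity on a ball whose radius is linear in $t$. For globally smooth and strongly convex objectives with condition number $\kappa$, their stationarity estimate yields a gap of at most $\kappa\sqrt{dt}$. We obtain a radius of order $t^{3/2}$ with no regularity outside the central well, and a gap of at most $\frac{\kappa-1}{2\sqrt\kappa}\sqrt{dt}$ in that convex case.

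**Log-concavity along the heat flow.** Compactly supported measures become log-concave after enough Gaussian smoothing (see Bardet et al., 2018). Brigati and Pedrotti (2024) show that no tail condition suffices for this, so convexity can only be expected on a bounded region. Our upper bounds on the radius use their device of balancing the posterior weights of two separated components. In dimension one, Hasebe and Ueda (2018) prove eventual unimodality under a Gaussian moment condition. For the present class, we locate the threshold in every dimension.

**Zeroth-order optimization.** The local phase of our annealing schedule is an inexact gradient method in the spirit of Nesterov and Spokoiny (2017). Our query lower bound is the classical hidden-well argument (Nemirovski and Yudin, 1983). We claim neither technique as new.

## 3 Problem Formulation and Preliminaries

We minimize a measurable function $f:\mathbb R^d\to\mathbb R$ with global minimizer $x^*$. For a temperature $\lambda>0$, let $P_0$ be the probability measure with density $p_0\propto e^{-f/\lambda}$. With $\varphi_t$ the density of $\mathcal N(0,tI)$, the smoothed objective is
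$$g(x;t)=-\lambda\log (p_0*\varphi_t)(x).$$

Let $\pi_x(dy)\propto\varphi_t(x-y)P_0(dy)$ be the posterior, and let $T(x)$ be its mean. Differentiation under the integral gives Tweedie's formulas:
$$\nabla g=\frac\lambda t\big(x-T(x)\big),\qquad \nabla T=\frac{\operatorname{Cov}(\pi_x)}t,\qquad \nabla^2g=\frac{\lambda}{t^2}\big(tI-\operatorname{Cov}(\pi_x)\big).\tag{1}$$

SBO draws $y_1,\dots,y_N$ independently from $\mathcal N(x,tI)$ and sets
$$x^+=x-\eta\,\widehat\nabla g,\qquad \widehat\nabla g=\frac\lambda t\Big(x-\sum_iw_iy_i\Big),\qquad w_i=\frac{e^{-f(y_i)/\lambda}}{\sum_je^{-f(y_j)/\lambda}}.\tag{2}$$
The step $\eta=t/\lambda$ gives the softmax update $x^+=\sum_iw_iy_i$. We call its infinite-sample limit $x^+=T(x)$ the *exact update*.

**Roadmap.** Section 4 states the results. Appendix A collects notation and standard facts, Appendix B proves the landscape theorems, and Appendix C proves the convergence theorems.

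## 4 Main Results

### 4.1 Assumptions

Let $B_r$ be the open ball of radius $r$ around $x^*$. Both assumptions are those of Yi et al., who write $D_\tau$ for $D$.

**Assumption 4.1 (Sub-Gaussian tail).** For all $r\ge D$, we have $P_0(\|y-x^*\|\ge r)\le e^{-r^2/2\tau^2}$.

**Assumption 4.2 (Local regularity).** On $B_D$, the function $f$ is $\alpha$-strongly convex and $\nabla f$ is $\beta$-Lipschitz.

Let $\mathcal F$ be the class of objectives satisfying both assumptions with given $(d,D,\tau,\lambda,\alpha,\beta)$. Put
$$a=\frac\lambda\alpha,\qquad b=\frac\lambda\beta,\qquad\kappa=\frac\beta\alpha,\qquad \nu=1+\frac t{\tau^2}.$$
Fix $C\in(0,1)$. As in Yi et al., the target curvature is $C\lambda/(t+a)$. Several statements use the regime
$$d\ge2,\qquad D^2\ge d\,\max\Big\{2a,\ \frac{25\tau^2}{1-C}\Big\}.\tag{R}$$

Condition (R) does not involve $\beta$, and for $d\geq2$ it follows from the parameter conditions of Yi et al. These include
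$$\frac{D^2}d\ge\max\Big\{\frac94b,\frac{81}{8e}\kappa^4\Big\},\qquad \tau^2\le\frac4{27}(1-C)\kappa^2,\qquad a\le2.$$
They give $(1-C)D^2/(d\tau^2)\ge 2187/(32e)>25$. They also give $D^2\ge2ad$: use the first term of the maximum if $\kappa\le9/8$, and the second otherwise.

Our general bounds have two free parameters, $\theta\in(0,1)$ and $s\in(0,\frac12]$, and the error term
$$\varepsilon=\frac{4}{\theta^3P_0(B_{sD})}\Big(1+\frac{2\tau^2}{\theta D^2}\Big)\Big(1+\frac{4a}{D^2}\Big)e^{-\theta D^2/2\tau^2}.\tag{3}$$
Since $f$ increases along rays from $x^*$ inside $B_D$, a change of variables gives
$$P_0(B_{sD})\ge s^dP_0(B_D)\ge s^d\big(1-e^{-D^2/2\tau^2}\big).\tag{4}$$

### 4.2 The Sharp Tradeoff Between Coverage and Optimality

**Coverage.** Define two radii:
$$R_1(t)=\tfrac12(1-\theta)(1-s)\,D\nu,\qquad R_2(t)=(1-\theta)\Big(\sqrt{(1-C)t}-\big(1+\tfrac12\sqrt\varepsilon\big)D\Big)\nu .$$

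**Theorem 4.3 (Convex region).** For every $f\in\mathcal F$ and every $t>0$,
$$\nabla^2g(x;t)\succeq\frac{(1-\varepsilon)\lambda}{t+a}I\quad\text{if }\|x-x^*\|\le R_1(t),$$
$$\nabla^2g(x;t)\succeq\frac{C\lambda}{t}I\quad\text{if }\|x-x^*\|\le R_2(t).$$
Under (R), the choice $(\theta,s)=(\frac49,\frac1{10})$ gives $\varepsilon\le(1-C)/6$ and $R_1=D\nu/4$. Hence $g(\cdot;t)$ is $\frac{C\lambda}{t+a}$-strongly convex on the ball around $x^*$ of radius
$$\Big(1+\frac t{\tau^2}\Big)\max\Big\{\frac D4,\ \frac59\Big(\sqrt{(1-C)t}-\frac54D\Big)\Big\}.\tag{5}$$

The radius of Yi et al. is at most $C_ED\sqrt\nu$ with $C_E=O(\sqrt{\log d/d})$. For the same curvature, (5) replaces $C_E$ by a constant and $\sqrt\nu$ by $\nu$. It gains a further factor of order $\sqrt t/D$ when $t\gg D^2$.

No further gain in order is possible. Let $R^*(t)$ be the supremum of the radii $r$ such that $\nabla^2g(\cdot;t)\succeq\frac{C\lambda}{t+a}I$ on $B_r$ for every $f\in\mathcal F$.

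**Theorem 4.4 (Worst-case radius).**

(a) Under (R), for every $t>0$,
$$\tfrac1{11}\big(D+\sqrt{(1-C)t}\big)\nu\ \le\ R^*(t)\ \le\ \big(7D+\sqrt{(1-C)t}\big)\nu .$$

(b) Under (R), $R^*(t)\sim\sqrt{1-C}\;t^{3/2}/\tau^2$ as $t\to\infty$.

(c) Fix $t,\tau,\lambda,\alpha,\beta,C$, and put $\mu=1+t/b$. As $D^2/d\to\infty$,
$$\frac{R^*(t)}D\longrightarrow\varrho:=\begin{cases}\mu-\sqrt{\mu(\mu-\nu)},&b\le\tau^2,\\ \nu+\sqrt{\nu(\nu-\mu)},&b\ge\tau^2.\end{cases}$$

**Optimality gap.** The other side of the tradeoff is governed by
$$\Gamma(t)=\sqrt{dab}\,\Big(\sqrt{\tfrac1b+\tfrac1t}-\sqrt{\tfrac1a+\tfrac1t}\Big).$$
This function increases to $\sqrt d(\sqrt a-\sqrt b)$ as $t\to\infty$. It is at most $\frac{\kappa-1}{2\sqrt\kappa}\sqrt{dt}$, with asymptotic equality as $t\to0$.

**Theorem 4.5 (Sharp optimality gap).** Let $t>0$.

(a) Let $f\in\mathcal F$, and suppose $\ell:=D-\frac54\sqrt{ad}>0$. (Under (R), $\ell\ge D/9$.) Every critical point $x_t^*$ of $g(\cdot;t)$ with $\|x_t^*-x^*\|\le R_1(t)$ satisfies
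$$\|x_t^*-x^*\|\le\Gamma(t)+\frac\varepsilon2\min\Big\{\frac tD,D\Big\}+\frac{4a}{\ell}\exp\Big(-\frac{3\ell^2}8\Big(\frac1a+\frac1t\Big)\Big).\tag{6}$$
Such a point exists whenever the right side is at most $R_1(t)$.

(b) If $f$ is $\alpha$-strongly convex and $\beta$-smooth on all of $\mathbb R^d$, then the minimizer $x_t^*$ of $g(\cdot;t)$ satisfies $\|x_t^*-x^*\|\le\Gamma(t)$.

(c) If $d\ge3$ and $\alpha<\beta$, then some $f$ as in (b) has
$$\|x_t^*-x^*\|\ge\sqrt{1-2/d}\;\Gamma(t)-\sqrt{2a(1+a/t)}.$$
This $f$ belongs to $\mathcal F$ if $\tau^2>a$ and $D^2/d$ exceeds a constant depending only on $a,b,\tau$.

Under (R), with the other parameters fixed, the last two terms of (6) are exponentially small in $d$. By (c), the leading term is attained up to a factor $1-o(1)$ as $d\to\infty$.

**Remark 4.6 (The factor $\sqrt d$ is necessary).** The gap theorem of Yi et al. (their Theorem 4.4) asserts a bound of order $t/D+1$ when $\alpha,\beta,\lambda,C$ are fixed. This fails as stated.

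Take $\alpha=1$, $\beta=2$, $\lambda=\frac18$, $\tau^2=\frac14$ and $C=\frac12$, and let $D^2/d$ be a large constant. Their parameter conditions then hold, with $C_E^2\asymp\log d/d$. For $t=d/\sqrt{\log d}$, the example in (c) has a gap of order $\sqrt d$, by (b) and (c). Its smoothed minimizer lies in $B_D$ and in their convex region, whose radius is of order $\sqrt d(\log d)^{1/4}$. Their bound, however, is $O(\sqrt{d/\log d})$.

### 4.3 Convergence with Fixed Smoothing

Theorem 4.4 shows that no value of $t$ makes $g$ globally convex for the whole class. Nevertheless, moderate smoothing removes every spurious critical point.

**Theorem 4.7 (Convergence from every starting point).** Let $f\in\mathcal F$. Suppose that $\varepsilon<1$ and $R_1=R_1(t)>D':=(1+\varepsilon/4)D$.

(a) The function $g(\cdot;t)$ has exactly one critical point in $\mathbb R^d$. It is the global minimizer $x_t^*$, and $\|x_t^*-x^*\|\le R_1$. For every $x_0\in\mathbb R^d$, the exact iterates $x_{m+1}=T(x_m)$ satisfy
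$$\|x_m-x_t^*\|\le2R_1\Big(\frac{a+\varepsilon t}{a+t}\Big)^{m-m_0}\quad\text{for all }m\ge m_0:=\Big\lceil\frac{\log_+(\|x_0-x^*\|/R_1)}{\log(R_1/D')}\Big\rceil .$$

(b) Under (R), the hypotheses hold for all $t\ge4\tau^2$. Given $\gamma>0$, they hold for all $t\ge(1+\gamma)\tau^2$, with suitable $\theta,s$, if in addition $D^2/(d\tau^2)$ exceeds a constant depending only on $\gamma$.

**Proposition 4.8 (The threshold is $\tau^2$).** Assume (R) and $t<\tau^2$. For every $r>0$, there is an $f\in\mathcal F$ such that $g(\cdot;t)$ has a non-global local minimizer outside $B_r$.

### 4.4 Convergence with Varying Smoothing

We now use finitely many samples and anneal both $t$ and $\lambda$. Assumption 4.1 is needed only at the initial temperature $\lambda$, to which $a$ and $b$ continue to refer.

Suppose $\|x_0-x^*\|\le R_0$, where $R_0\ge D$. Fix a horizon $K\ge1$ and $\delta\in(0,1)$, and run (2) with the following parameters.

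- **Step $0$.** Take one softmax step at temperature $\lambda$, with
$$t_0=\frac{16R_0^2}d,\qquad N_0=\Big\lceil\frac{5000}\delta\Big(\frac{5R_0}{\sqrt{bd}}\Big)^d\Big\rceil.$$
- **Steps $m=1,\dots,K$.** Use $\eta=1/\beta$ and $N=\lceil1500\kappa^2dK/\delta\rceil$. With $H=\sqrt d+\sqrt{2\log(4NK/\delta)}$, set
$$r_m=\frac{9D}{10}\Big(1-\frac1{2\kappa}\Big)^{m-1},\qquad \sqrt{t_m}=\frac{r_m}{10\kappa H^3},\qquad\lambda_m=\beta r_m\sqrt{t_m}.$$

**Theorem 4.9 (Dual annealing without an error floor).** Assume (R).

(a) For every $f\in\mathcal F$, with probability at least $1-\delta$, we have $\|x_m-x^*\|\le r_m$ for all $1\le m\le K+1$. Accuracy $\xi\le D/2$ therefore costs $N_0+O(\kappa^4d\,\delta^{-1}\log^2(D/\xi))$ evaluations.

(b) Suppose a randomized algorithm makes at most $n$ evaluations. Suppose also that it returns a point of $B_D$ with probability at least $\frac12$, for every $f\in\mathcal F$ with $\|x_0-x^*\|\le R_0$. Then $n\ge\frac12(R_0/2D)^d-1$.

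In the scaling of Yi et al., where $D^2=\Theta(d)$ and $b=\Theta(1)$, we have $N_0=\delta^{-1}(O(R_0/D))^d$. This matches (b) up to the constant in the base. The exponential cost of finding the well is unavoidable, but it is paid once and does not depend on the accuracy.

### 4.5 A Consequence for Diffusion Models

Under (R), we have $\nu\ge2\sqrt t/\tau$ and $D\ge5\tau\sqrt d$, so $D\nu/4\ge\frac52\sqrt{dt}$. Let $Z\sim\mathcal N(0,I)$. At each noise level, the noised mode $x^*+\sqrt tZ$ therefore lies in the strongly convex region with probability at least $1-e^{-d}$. A radius of order $\sqrt{\nu\log d}$ misses this typical distance when $t\ge\tau^2$ and $d$ is large.

## 5 Conclusion and Future Work

We have determined the worst-case convex radius, the leading term of the optimality gap, and the smoothing threshold for a unique critical point. The exact constant of the radius when $D^2/d$ and $t$ are both bounded remains open, as does the behavior at $t=\tau^2$. Our annealing schedule uses the problem parameters, and its polynomial cost is not optimized. An adaptive schedule with the same guarantee would be useful.

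# Appendix

## A Notation and Standard Facts

Unless stated otherwise, we normalize $x^*=0$ and $f(0)=0$. We write $B=B_D$ and
$$V=\frac f\lambda,\qquad A=\frac1a+\frac1t,\qquad A'=\frac1b+\frac1t,\qquad\psi_x(y)=\exp\Big(\frac{2\langle x,y\rangle-\|y\|^2}{2t}\Big).$$
Thus $\pi_x\propto\psi_xP_0$. Let $\pi_x^B$ be $\pi_x$ conditioned on $B$, and let $T^B(x)$ be its mean. The potential $W(y)=V(y)+\|y-x\|^2/2t$ of $\pi_x^B$ is $A$-strongly convex on $B$.

The Brascamp–Lieb inequality implies that a probability density with an $A$-strongly convex potential on a convex set has covariance at most $I/A$. Hence
$$\operatorname{Cov}(\pi_x^B)\preceq\frac{at}{a+t}I,\qquad\text{and }T^B\text{ is }\frac a{a+t}\text{-Lipschitz on }\mathbb R^d.\tag{7}$$

Mollifications of $f$ have Hessian between $\alpha I$ and $\beta I$ on smaller balls. Passing to the limit gives, for $y\in B$,
$$\Big\|\nabla f(y)-\frac{\alpha+\beta}2y\Big\|\le\frac{\beta-\alpha}2\|y\|,\quad\text{equivalently}\quad\Big\langle\nabla V(y)-\frac ya,\ \frac yb-\nabla V(y)\Big\rangle\ge0.\tag{8}$$

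We also use the Gaussian concentration bound $\mathbb P(\|Z\|>\sqrt d+r)\le e^{-r^2/2}$ for $Z\sim\mathcal N(0,I)$.

## B Landscape Analysis

### B.1 Proof of Theorem 4.3

**Lemma B.1 (Posterior localization).** For any $x\in\mathbb R^d$, put
$$c=\frac{x}{(1-\theta)\nu},\qquad F=B\cup\{y:\|y-c\|<\|c\|+sD\}.$$
Then
$$\mathbb E_{\pi_x}\big[\|y\|^2\mathbf 1_{F^c}\big]\le M:=\frac\varepsilon4\,\frac t{t+a}\min\{t,D^2\}.$$
If $\|x\|\le R_1(t)$, then $F=B$.

*Proof.* **Step 1: A tail integral.** Let $X=\|y\|^2/2\tau^2$ and $\Lambda=D^2/2\tau^2$. For the increasing function $\phi(v)=ve^{(1-\theta)v}$, Assumption 4.1 gives
$$\mathbb E_{P_0}[\phi(X)\mathbf 1_{X\ge\Lambda}]=\phi(\Lambda)P_0(X\ge\Lambda)+\int_\Lambda^\infty\phi'(v)P_0(X\ge v)\,dv\le\int_\Lambda^\infty\phi(v)e^{-v}dv.$$
Evaluating the last integral, we obtain
$$\int_{B^c}\|y\|^2e^{(1-\theta)\|y\|^2/2\tau^2}dP_0\le\frac{D^2}\theta\Big(1+\frac{2\tau^2}{\theta D^2}\Big)e^{-\theta\Lambda}.\tag{9}$$

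**Step 2: The posterior density outside $F$.** Write $S=sD$. Restricting the integral to $B_S$ gives
$$\int\psi_x\,dP_0\ge P_0(B_S)\,e^{-(2\|x\|S+S^2)/2t}.$$
If $y\notin F$, then $\|y\|^2\ge2\langle c,y\rangle+2\|c\|S+S^2$. Multiplying by $(1-\theta)\nu$ and using $\nu\ge1$ gives
$$(1-\theta)\nu\|y\|^2\ge2\langle x,y\rangle+2\|x\|S+(1-\theta)S^2.$$
This rearranges to
$$2\langle x,y\rangle-\|y\|^2+2\|x\|S+S^2\le(1-\theta)\frac t{\tau^2}\|y\|^2-\theta(\|y\|^2-S^2).$$
Also $\|y\|^2-S^2\ge\frac34D^2$. With $c_0=\frac38\theta D^2$, it follows that
$$\frac{d\pi_x}{dP_0}(y)\le\frac{e^{-c_0/t}}{P_0(B_S)}\,e^{(1-\theta)\|y\|^2/2\tau^2}\qquad(y\notin F).\tag{10}$$

**Step 3: Dependence on $t$.** We have $ze^{-z}\le1/e$, $z^2e^{-z}\le4/e^2$ and $ec_0\ge\theta D^2$. Hence
$$e^{-c_0/t}\le\min\Big\{1,\frac t{\theta D^2},\frac{4t^2}{\theta^2D^4}\Big\},$$
and therefore
$$\Big(1+\frac at\Big)e^{-c_0/t}\le\frac1{\theta^2}\Big(1+\frac{4a}{D^2}\Big)\min\Big\{1,\frac t{D^2}\Big\}.$$
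Together with (9) and (10), this proves the moment bound. Finally, $\|x\|\le R_1$ means $2\|c\|+S\le D$, which gives $F=B$. ∎

*Proof of Theorem 4.3.* **Step 1: The radius $R_1$.** For $y\notin B$, we have $\|y-T^B(x)\|\le2\|y\|$. By (7), every unit vector $v$ satisfies
$$\operatorname{Var}_{\pi_x}\langle v,y\rangle\le\mathbb E_{\pi_x}\langle v,y-T^B(x)\rangle^2\le\frac{at}{a+t}+4\,\mathbb E_{\pi_x}\big[\|y\|^2\mathbf 1_{B^c}\big].\tag{11}$$
Moreover, $T(x)-T^B(x)=\mathbb E_{\pi_x}[(y-T^B(x))\mathbf 1_{B^c}]$. For $\|x\|\le R_1$, Lemma B.1 therefore gives
$$\operatorname{Cov}(\pi_x)\preceq t\,\frac{a+\varepsilon t}{a+t}I,\qquad\|T(x)-T^B(x)\|\le\frac{2M}D.\tag{12}$$
The first Hessian bound follows from (1).

**Step 2: The radius $R_2$.** Every $y$ satisfies $\|y-c\|\le\|c\|+D+\|y\|\mathbf 1_{F^c}$. Hence
$$\big(\mathbb E_{\pi_x}\|y-c\|^2\big)^{1/2}\le\|c\|+D+\tfrac12\sqrt\varepsilon D.$$
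If $\|x\|\le R_2$, the right side is at most $\sqrt{(1-C)t}$. Then $\operatorname{Cov}(\pi_x)\preceq(1-C)tI$, and (1) gives the second Hessian bound.

**Step 3: Constants under (R).** Let $z=1/(1-C)\ge1$ and $(\theta,s)=(\frac49,\frac1{10})$. Then
$$\theta\Lambda\ge\tfrac{50}9dz,\qquad 4\theta^{-3}\le45.6,\qquad 1+\frac1{\theta\Lambda}\le1.09,\qquad 1+\frac{4a}{D^2}\le2.$$
By (3) and (4),
$$\varepsilon\le100\cdot10^de^{-50dz/9}\le100e^{-3.25dz}\le100e^{-6.5z}\le\frac1{6z}.$$
Substituting into $R_1$ and $R_2$ gives (5). ∎

### B.2 Proof of Theorem 4.4

**Step 1: A two-well example.** Let $h=\sqrt{2bd}$, so that $h\le D$ under (R). Let $G_r$ be $\mathcal N(0,bI)$ conditioned on $B_r$. For $r\ge h$, the conditioning event has probability at least $\frac12$, by Markov's inequality. For $\rho>D+h$, define
$$P^\rho=(1-w)G_D+w\,G_h(\cdot-\rho e_1),\qquad w=\tfrac14e^{-(\rho+h)^2/2\tau^2}.\tag{13}$$

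The density is at least $\frac34(2\pi b)^{-d/2}$ at $0$ and at most $\frac12(2\pi b)^{-d/2}$ in the second well, so $0$ is its global mode. On $B$, it corresponds to $f(y)=\frac\beta2\|y\|^2$. For $r\ge D$, its tail probability is at most $\frac14e^{-r^2/2\tau^2}$.

The corresponding objective is infinite outside the two wells. To make it finite, mix $P^\rho$ with a small multiple of $\mathcal N(0,\frac{\tau^2}2I)$ conditioned on the complement of the wells. For a small enough mixing weight, the objective lies in $\mathcal F$. As the weight tends to zero, the smoothed density and its first two derivatives converge uniformly. All failures exhibited below are strict inequalities, so we may work with $P^\rho$ itself.

Let $L=\rho-h-D$ be the separation of the wells. Let $Q(r)$ be the posterior odds of the second well at $x=re_1$. The function $Q$ is continuous, and $Q(0)\le\frac13$ because $\psi_0$ is smaller on the second well than on $B$.

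If $Q(r)\ge1$, the wells have equal posterior weight at some $r'e_1$ with $r'\le r$. There, $\operatorname{Var}(y_1)\ge L^2/4$. By (1), the target curvature requires
$$\operatorname{Var}(y_1)\le t-\frac{Ct^2}{t+a}\le(1-C)t+a.$$
We conclude that
$$Q(r)\ge1\ \text{ and }\ L^2/4>(1-C)t+a\quad\Longrightarrow\quad R^*(t)\le r.\tag{14}$$

**Step 2: Parts (a) and (b).** Put $X=\sqrt{(1-C)t}$. The lower bound in (a) follows from (5), by treating $X\le1.7D$ and $X\ge1.7D$ separately.

For the upper bound, choose $\rho$ so that $L=2X+3D$. Since $a\le D^2$, the second condition in (14) holds. Bounding $\psi_x$ on each well gives
$$Q(r)\ge\frac14\exp\Big(\frac{2rL-\nu(\rho+h)^2}{2t}\Big).$$
We have $\rho+h\le L+3D$ and $2t\log4\le3\tau^2\nu\le3D^2\nu$. Hence $Q(r)\ge1$ at
$$r=\nu\,\frac{(L+3D)^2+3D^2}{2L}=\nu\Big(\frac L2+3D+\frac{6D^2}L\Big)\le\nu(X+7D).$$
This proves (a) and the upper bound in (b).

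For the lower bound in (b), fix any $\theta$ and $s$. By (4), $\varepsilon$ is bounded uniformly in $f$ and $t$. The radius $R_2$ then gives $\liminf_{t\to\infty}R^*(t)/(X\nu)\ge1-\theta$. Let $\theta\to0$.

**Step 3: Part (c), lower bound.** For $r\ge0$, define
$$\Phi_{\rm in}(r)=\max_{0\le z\le1}(2rz-\mu z^2)=2r-\mu+\frac{(\mu-r)_+^2}\mu,$$
$$\Phi_{\rm out}(r)=\max_{z\ge1}(2rz-\nu z^2)=2r-\nu+\frac{(r-\nu)_+^2}\nu.$$
These formulas show that $\Phi_{\rm out}-\Phi_{\rm in}$ is nondecreasing, negative for $r<\varrho$, and positive for $r>\varrho$.

Fix $\bar r<\varrho$. Let $f\in\mathcal F$ and $\|x\|=rD$ with $r\le\bar r$. For large $D$, we have $P_0(B)\ge\frac12$. Since $\|y\|^2/2a\le V(y)\le\|y\|^2/2b$ on $B$, it follows that
$$p_0(y)\ge\tfrac12(2\pi a)^{-d/2}e^{-\|y\|^2/2b}\qquad(y\in B).$$
The function $2\langle x,y\rangle-\mu\|y\|^2$ has maximum $D^2\Phi_{\rm in}(r)$ on $\overline B$, and its gradient there is $O(D)$. Integrate over a unit cube in $B$ that lies within distance $2\sqrt d=o(D)$ of the maximizer. This gives
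$$\int\psi_x\,dP_0\ge\exp\Big(\frac{D^2}{2t}\big(\Phi_{\rm in}(r)-o(1)\big)\Big),$$
uniformly in $f$ and $x$.

Define $\Phi_{\rm out}^\theta$ by replacing $\nu$ with $1+(1-\theta)t/\tau^2$. By continuity, we can fix $\theta>0$ so that $\Phi^\theta_{\rm out}-\Phi_{\rm in}$ has a negative maximum on $[0,\bar r]$. For $y\notin B$,
$$\psi_x(y)\le e^{D^2\Phi_{\rm out}^\theta(r)/2t}\,e^{(1-\theta)\|y\|^2/2\tau^2}.$$
With (9), this shows that $\mathbb E_{\pi_x}[\|y\|^2\mathbf 1_{B^c}]\to0$ uniformly. Since $C<1$, (11) and (1) give $R^*\ge\bar rD$ eventually.

**Step 4: Part (c), upper bound.** Fix $r>\varrho$. Choose $z>1$ with $2rz-\nu z^2>\Phi_{\rm in}(r)$, and take $\rho=zD$ in (13). Let $x=rDe_1$. Since $h=o(D)$, the second well contributes at least
$$\exp\Big(\frac{D^2}{2t}\big(2rz-\nu z^2-o(1)\big)\Big)$$
to $\int\psi_x\,dP^\rho$. Since $\operatorname{vol}(B)\le(2\pi eD^2/d)^{d/2}$, the first well contributes at most
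$$2\Big(\frac{eD^2}{bd}\Big)^{d/2}e^{D^2\Phi_{\rm in}(r)/2t}=\exp\Big(\frac{D^2}{2t}\big(\Phi_{\rm in}(r)+o(1)\big)\Big).$$
Thus $Q(rD)\to\infty$. Also $L\to\infty$, so (14) gives $R^*\le rD$ eventually. ∎

### B.3 Proof of Theorem 4.5

Set
$$k=\sqrt{AA'}-\frac1t\in\Big[\frac1a,\frac1b\Big],\qquad\omega=(\sqrt{A'}-\sqrt A)^2.$$
Direct expansion gives
$$\Gamma^2=ab\,\omega d,\qquad\omega+2k=\frac1a+\frac1b,\qquad k^2=\frac1{ab}+\frac\omega t.\tag{15}$$

**Step 1: Integration by parts.** In Steps 1–3, expectations are under $\pi_x^B$. Its density extends continuously to $\overline B$. Let $\sigma$ be the integral of this density over $\partial B$. For $c_1\ge0$ and $v\in\mathbb R^d$, the divergence theorem gives
$$\mathbb E\langle\nabla W,c_1y+v\rangle=c_1d-\int_{\partial B}\Big\langle c_1y+v,\frac yD\Big\rangle\pi_x^B(y)\,dS\le c_1d+\|v\|\sigma.\tag{16}$$
Take $c_1=1$ and $v=0$, and use $\langle\nabla V,y\rangle\ge\|y\|^2/a$. This yields
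$$\frac{\mathbb E\|y\|^2}a+\frac{\mathbb E\langle y,y-x\rangle}t\le d.$$
By (7), $T^B$ has a unique fixed point $\bar x$. The second term above is nonnegative both for $x=0$ and for $x=\bar x$. Hence
$$\|T^B(0)\|\le\sqrt{ad},\qquad\|\bar x\|\le\sqrt{ad}.\tag{17}$$

**Step 2: A quadratic identity.** Put $z=y-x$, so that $\nabla W=\nabla V+z/t$. Expanding both sides and using (15), we find
$$\langle\nabla W,\omega y+2kx\rangle-\frac{\|x\|^2}{ab}-\Big(\frac2{ab}+\frac{\omega+2k}t\Big)\langle x,z\rangle=\|\nabla V-kz\|^2+\Big\langle\nabla V-\frac ya,\frac yb-\nabla V\Big\rangle.$$
By (8), the right side is nonnegative on $B$. Take $x=\bar x$, so that $\mathbb Ez=0$. Taking expectations and applying (16) gives
$$\frac{\|\bar x\|^2}{ab}\le\omega d+2k\sigma\|\bar x\|.$$
Since $kb\le1$, we obtain $\|\bar x\|^2\le\Gamma^2+2a\sigma\|\bar x\|$, and so
$$\|\bar x\|\le\Gamma+2a\sigma.\tag{18}$$
In the setting of (b), the same argument applies on $\mathbb R^d$, with $T^B=T$ and no boundary term. This proves (b).

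**Step 3: The boundary term.** Keep $x=\bar x$. For a unit vector $v$, let $j(r)=r^{d-1}e^{-W(rv)}$. With $q=t/(a+t)$, (17) gives
$$\sqrt{d/A}+\frac{\|\bar x\|}{At}\le\sqrt{ad}\,(\sqrt q+1-q)\le\frac54\sqrt{ad}=D-\ell .$$
For $D-\ell\le r<D$, it follows that
$$(\log j)'(r)\le\frac{d-1}r-Ar+\frac{\|\bar x\|}t\le\sqrt{dA}-Ar+\frac{\|\bar x\|}t\le-A\big(r-(D-\ell)\big).$$
Thus $j(D^-)\le e^{-3A\ell^2/8}j(r)$ for all $r\in[D-\ell,D-\ell/2]$. Integrating over these $r$ and over $v$ gives
$$\sigma\le\frac2\ell e^{-3A\ell^2/8}.\tag{19}$$

**Step 4: Part (a).** Put $e_0=\frac\varepsilon2\min\{t/D,D\}$. By (7) and (12), every $x$ with $\|x\|\le R_1$ satisfies
$$\|T(x)-\bar x\|\le\frac a{a+t}\|x-\bar x\|+\frac t{a+t}e_0.$$
A critical point of $g$ is a fixed point of $T$. If it lies in this ball, it is therefore within $e_0$ of $\bar x$. Combining this with (18) and (19) proves (6).

If the right side of (6) is at most $R_1$, the same inequality shows that $T$ maps the closed ball of radius $e_0$ around $\bar x$ into itself. Brouwer's theorem then gives a fixed point.

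**Step 5: The extremal objective.** Define $\chi,\rho_0>0$ by
$$\chi^2=(d-2)ab\,\omega,\qquad\rho_0^2=\frac{d-2}{\sqrt{AA'}}.$$
In the plane spanned by $e_1,e_2$, write $(\chi,\rho_0)=v_1+v_2$, where
$$v_1=\frac{\big(\chi/b,\ (1/b-k)\rho_0\big)}{A'-A},\qquad v_2=\frac{\big(-\chi/a,\ (k-1/a)\rho_0\big)}{A'-A}.$$
These vectors are orthogonal, because $(1/b-k)(k-1/a)=\omega\sqrt{AA'}$.

Both coordinates of $v_1$ are positive. Let $\mathcal K$ be the closed convex circular cone with axis $e_1$ and with $v_1$ on its boundary. Then $v_2$ is an outward normal at $v_1$, so the projection of $(\chi,\rho_0)$ onto $\mathcal K$ is $v_1$. Define $f=\lambda V$ by
$$V(y)=\frac{\|y\|^2}{2a}+\frac{A'-A}2\operatorname{dist}(y,\mathcal K)^2.$$
The function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ is convex, and its gradient $y-\Pi_{\mathcal K}y$ is $1$-Lipschitz. So $f$ is $\alpha$-strongly convex and $\beta$-smooth, with minimizer $0$. Moreover,
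$$\nabla V(\chi e_1+\rho_0e_2)=k\rho_0e_2.$$

**Step 6: Part (c).** Let $x=\chi e_1$. Under $\pi_x$, the pair $Y=(y_1,\|(y_2,\dots,y_d)\|)$ has density proportional to $e^{-\Psi}$ on the half-plane $r>0$, where
$$\Psi(y_1,r)=V(y_1e_1+re_2)+\frac{(y_1-\chi)^2+r^2}{2t}-(d-2)\log r.$$
This potential is $A$-strongly convex. Its gradient vanishes at $Y_0=(\chi,\rho_0)$, because $(k+1/t)\rho_0^2=d-2$. The density vanishes at $r=0$, so integration by parts gives
$$A\,\mathbb E\|Y-Y_0\|^2\le\mathbb E\langle Y-Y_0,\nabla\Psi(Y)\rangle=2.$$
By symmetry, $T(x)$ lies on the axis, and so $\|T(x)-x\|\le\sqrt{2/A}$. Since $T$ is $\frac a{a+t}$-Lipschitz,
$$\|x_t^*-x\|\le\frac{a+t}t\sqrt{2/A}=\sqrt{2a(1+a/t)}.$$
As $\chi=\sqrt{1-2/d}\,\Gamma$, the lower bound follows.

It remains to check membership in $\mathcal F$. We have $p_0\le\kappa^{d/2}\varphi_a$. If $a<\tau^2$, put $a_1=(a+\tau^2)/2$. Then
$$\mathbb E_{P_0}e^{\|y\|^2/2a_1}\le\Big(\frac{\kappa}{1-a/a_1}\Big)^{d/2}.$$
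Since $a_1<\tau^2$, Markov's inequality yields Assumption 4.1 once $D^2/d$ is large enough. ∎

## C Convergence Analysis

### C.1 Proof of Theorem 4.7

(a) The set $F$ of Lemma B.1 lies in the ball around $0$ of radius
$$\max\{D,\ 2\|c\|+sD\}\le D\max\{1,\|x\|/R_1\}.$$
Also $\mathbb E_{\pi_x}[\|y\|\mathbf 1_{F^c}]\le M/D\le\varepsilon D/4$. Hence
$$\|T(x)\|\le D'\max\{1,\|x\|/R_1\}\qquad\text{for all }x\in\mathbb R^d.$$

Outside $\overline B_{R_1}$, each step multiplies the norm by at most $D'/R_1<1$. So there is no fixed point outside this ball, and the iterates enter it within $m_0$ steps. The ball is invariant under $T$. On it, $T$ is a contraction with factor $(a+\varepsilon t)/(a+t)$, by (1) and (12).

Banach's theorem gives the unique fixed point and the rate. Since $p_0*\varphi_t$ is continuous and vanishes at infinity, $g$ attains its minimum, and it must do so at this point.

(b) Under (R), the parameters of Theorem 4.3 give $R_1\ge\frac54D>D'$ for $t\ge4\tau^2$.

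For the second claim, choose $\theta=s\le\frac12$ so small that $(1-\theta)^2(1+\gamma/2)>1$. This number is a lower bound for $R_1/D$ when $t\ge(1+\gamma)\tau^2$. By (3), (4) and $a\le D^2$, we have $\varepsilon\to0$ uniformly as $D^2/(d\tau^2)\to\infty$. ∎

### C.2 Proof of Proposition 4.8

Use (13) with $\rho\to\infty$. On the closed unit ball around $\rho e_1$,
$$G_D*\varphi_t\le(2\pi t)^{-d/2}e^{-(\rho-D-1)^2/2t}=o(w),$$
because $t<\tau^2$. Thus $w^{-1}(P^\rho*\varphi_t)(\rho e_1+z)\to(G_h*\varphi_t)(z)$ uniformly for $\|z\|\le1$.

The limit is even. It is also strongly log-concave, by (1) and the Brascamp–Lieb inequality, so it has a strict maximum at $0$. For large $\rho$, the smoothed density is therefore strictly larger at $\rho e_1$ than anywhere on the unit sphere around that point. Hence $g$ has a local minimizer inside the sphere.

This minimizer is not global. The smoothed density there tends to $0$, while its value at the origin stays bounded below. ∎

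### C.3 Proof of Theorem 4.9

**Step 1: The exact first update.** Use $(\theta,s)=(\frac49,\frac1{10})$. By (R),
$$R_1(t_0)\ge\frac{Dt_0}{4\tau^2}\ge\frac{100R_0^2}D\ge R_0.$$
Lemma B.1, together with (7), (12) and (17), gives
$$\|T(x_0)\|\le\sqrt{ad}+\frac{aR_0}{t_0}+\frac{\varepsilon D}2\le\Big(\frac1{\sqrt2}+\frac1{32}+\frac1{12}\Big)D<0.83D,$$
$$\mathbb E_{\pi_{x_0}}\|y-T(x_0)\|^2\le D^2+M\le\tfrac{25}{24}D^2.$$

**Step 2: The sampled first update.** We use a standard second-moment estimate for self-normalized sampling, as in Fiedler and Borghi (2026, Proposition 5). Let $U_i=e^{-V(y_i)}\in(0,1]$ and $\zeta=\mathbb EU_i$. The vectors $U_i(y_i-T(x_0))$ are centered. Since $U_i^2\le U_i$, their second moment is at most $\frac{25}{24}\zeta D^2$.

By Chebyshev's inequality, outside an event of probability at most $1071/(N_0\zeta)$,
$$\frac1{N_0}\sum_iU_i\ge\frac\zeta2,\qquad\Big\|\frac1{N_0}\sum_iU_i\big(y_i-T(x_0)\big)\Big\|\le\frac{\zeta D}{32}.$$
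In that case, $\|x_1\|\le0.83D+D/16<r_1$.

On $B$, we have $V\le\|y\|^2/2b$ and $\|y-x_0\|\le2R_0$. Since $D^2\ge2bd$,
$$\zeta\ge\frac12\Big(\frac b{t_0}\Big)^{d/2}e^{-d/8}\ge\frac12\Big(\frac{\sqrt{bd}}{5R_0}\Big)^d.$$
The failure probability of step $0$ is therefore at most $\delta/2$.

**Step 3: One annealed update.** Condition on $\|x_m\|\le r_m$, and write $y_i=x_m+\sqrt{t_m}Z_i$. Put
$$v=\frac{\nabla f(x_m)}{\beta r_m},\qquad U_i=e^{-\langle v,Z_i\rangle-\|v\|^2/2}.$$
Then $\|v\|\le1$. Gaussian integration gives $\mathbb EU_i=1$ and $\mathbb EU_i^2\le e$, as well as
$$\mathbb E[U_i(Z_i+v)]=0,\qquad\mathbb E\big[U_i^2\|Z_i+v\|^2\big]=e^{\|v\|^2}(d+\|v\|^2)\le e(d+1).$$
Consider the event
$$\frac1N\sum_iU_i\ge\frac12,\qquad\Big\|\frac1N\sum_iU_i(Z_i+v)\Big\|\le\frac1{8\kappa},\qquad\max_i\|Z_i\|\le H.$$
By Chebyshev's inequality and Gaussian concentration, it fails with probability at most
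$$\frac{4(e-1)+64e\kappa^2(d+1)}N+\frac\delta{4K}\le\frac\delta{2K}.$$

On this event, $\|y_i\|\le1.1r_m<D$, so Assumption 4.2 applies to every sample. Hence
$$\frac{f(y_i)-f(x_m)}{\lambda_m}=\langle v,Z_i\rangle+h_i,\qquad0\le h_i\le\bar h:=\frac{\beta t_mH^2}{2\lambda_m}=\frac1{20\kappa H}.$$
The softmax weight $w_i$ is thus within a factor $e^{\pm\bar h}$ of $U_i/\sum_jU_j$. It follows that
$$\Big\|\sum_iw_iZ_i+v\Big\|\le\frac1{4\kappa}+(e^{\bar h}-1)H\le\frac1{2\kappa}.$$
Since $\widehat\nabla g=-\beta r_m\sum_iw_iZ_i$, we get $\|\widehat\nabla g-\nabla f(x_m)\|\le\beta r_m/(2\kappa)$. By (8), $\|x_m-\nabla f(x_m)/\beta\|\le(1-1/\kappa)r_m$. Therefore
$$\|x_{m+1}\|\le\Big(1-\frac1{2\kappa}\Big)r_m=r_{m+1}.$$
A union bound over all steps proves the error bound in (a). Taking $K=\lceil2\kappa\log(D/\xi)\rceil$ gives the evaluation count.

**Step 4: The lower bound.** Here the minimizer is no longer fixed at the origin. Let $z_1,\dots,z_J$ be a maximal $2D$-separated subset of the closed ball of radius $R_0$ around $x_0$. Comparing volumes gives $J\ge(R_0/2D)^d$.

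Let $f_0(y)=L_0+\lambda\|y-x_0\|^2/\tau^2$. Define $f_j(y)=\frac\beta2\|y-z_j\|^2$ when $\|y-z_j\|<D$, and $f_j=f_0$ elsewhere. Each integral
$$\int e^{\|y-z_j\|^2/2\tau^2-\|y-x_0\|^2/\tau^2}\,dy$$
is finite. Markov's inequality therefore shows that every $f_j$ lies in $\mathcal F$, with minimizer $z_j$, once $L_0$ is large enough.

Fix the algorithm's random seed and run it on $f_0$. Its queries and its output meet at most $n+1$ of the $J$ disjoint wells. For every other $j$, its run on $f_j$ is identical, and its output misses the well. Averaging over the seed and a uniformly random $j$ gives $\frac12\le(n+1)/J$, which proves (b). ∎
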